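# On the Min-Max Majority of a Random Electorate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The min-max majority of a set of voters is one minus the half space depth of its deepest point. We ask whether some continuous distribution of voters can bring the min-max majority of a sample unusually close to one half. In dimension $d\ge 2$ none can. For every distribution that gives no mass to hyperplanes, the min-max majority of $n$ independent voters exceeds one half by at least $c\sqrt{\min(d,n)/n}$ with probability at least $1-\alpha$, provided $n\ge n_0$. The constants $c$ and $n_0$ depend only on $\alpha$. This determines the expected excess up to an absolute factor. We also bound the expected depth of a fixed point with an explicit constant. For half space symmetric distributions, we give a distribution-free lower bound on the error probability of depth-trimmed confidence regions.

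Keywords and phrases: min-max majority; half space depth; empirical process; upper bound theorem; coupling.

## 1 INTRODUCTION

On the line, the median voter's favorite proposal cannot be defeated by a simple majority, an observation that goes back to Hotelling (1929). With two or more issues, an undefeated proposal exists only under strong symmetry conditions (Plott, 1967). The min-max majority measures the size of this failure. It is the share of voters who can be united against the least vulnerable proposal, and that proposal is a deepest point in the sense of Tukey (1975). Caplin and Nalebuff (1988) bound the min-max majority by 64% for concave densities.

For a finite electorate drawn from a symmetric population, the min-max majority tends to one half. Nolan (1999) connects this setting with the asymptotics of the deepest point. She derives a max-min problem for a Gaussian process and obtains the limit law in the plane; Bai and He (1999) and Massé (2002) extend her result. She points out that the population enters the problem twice, through the covariance and through the drift. She also notes that the trimming needed to turn a depth region into a confidence region depends on the shape of the population.

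How much can a favorable shape help? Empirical process theory bounds the expected excess over one half, for a symmetric population in $\mathbb R^d$, by a multiple of $\sqrt{d/n}$. But the usual proofs that such bounds are sharp exhibit one unfavorable distribution. They leave open that a population concentrated near a curve, or spread over many scales, behaves as if it had few dimensions. Moreover, the deepest point is chosen after the sample is seen, so $d$ parameters are available to cancel the fluctuations.

General position alone forces an excess of order $d/n$ when $d\geq3$ (Liu, Luo and Zuo, 2016). The limit theorems above fix both the dimension and the population, and the finite sample theory of Minsker and Shen (2024) treats elliptical populations. We know of no earlier lower bound of order $\sqrt{d/n}$ that holds for every population giving no mass to hyperplanes. We prove one here, without symmetry, moment or density assumptions. The results are stated in Section 2, discussed in Section 3 and proved in Section 4.

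## 2 RESULTS

Write $H_{ut}=\{x\in\mathbb R^d:u'x\ge u't\}$ for $u\in\mathbb S^{d-1}$. Let $X_1,\dots,X_n$ be independent with distribution $P$ and empirical measure $P_n$. We write $Pf$ for $\int f\,dP$.

1 DEFINITION. The depth of $t$ and the min-max majority of a probability measure $Q$ are
$$D(t;Q)=\inf_u Q(H_{ut}),\qquad M(Q)=1-\sup_t D(t;Q).$$
Put $D_n(t)=D(t;P_n)$ and $M_n=M(P_n)$.

2 DEFINITION. A distribution is *diffuse* if it gives mass zero to every hyperplane.

A diffuse $P$ has $M(P)\ge 1/2$. Equality holds exactly when some point is a *center*, meaning that every hyperplane through it bisects $P$.

1 THEOREM. For each $\alpha\in(0,1)$ there are $c>0$ and $n_0$, depending only on $\alpha$, such that for all $d\ge2$, all $n\ge n_0$ and every diffuse $P$ on $\mathbb R^d$,
$$\mathbb P\Big\{M_n\ge \frac12+c\sqrt{\frac{\min(d,n)}{n}}\Big\}\ge 1-\alpha .$$

1 COROLLARY. There are absolute constants $c,C,n_0>0$ such that for all $d\ge2$, all $n\ge n_0$ and every diffuse $P$ on $\mathbb R^d$,
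$$c\ \le\ \frac{\mathbb E M_n-\frac12}{M(P)-\frac12+\sqrt{\min(d,n)/n}}\ \le\ C .$$

In high dimensions the lower bound has an explicit coefficient.

2 THEOREM. There is an absolute constant $C_0$ such that for $d\ge C_0$, $n\ge C_0d$ and every diffuse $P$ on $\mathbb R^d$,
$$\mathbb E M_n\ge\frac12+\frac1{50}\sqrt{\frac dn}.$$

For a proposal named before the electorate is drawn, we obtain a larger coefficient.

3 THEOREM. There is an absolute constant $C_1$ such that for $d\ge2$, $n\ge C_1d$, every diffuse $P$ on $\mathbb R^d$ and every fixed $t$,
$$\mathbb E D_n(t)\le\frac12-0.39\sqrt{\frac{d-1}{n}} .$$

The last result compares the depth of the center with the one-dimensional sign test.

4 THEOREM. Let $d\ge2$, and let $P$ be diffuse with center $t_0$. For an integer $0\le k\le n/2$, put $z=(n-2k)/\sqrt n$. Then
$$\mathbb P\{nD_n(t_0)\le k\}\ \ge\ c_d\,(1+z^2)^{d-1}\,\mathbb P\{\mathrm{Bin}(n,\tfrac12)\le k\},$$
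where $c_d>0$ depends only on $d$.

## 3 DISCUSSION

(i) Theorem 1 fails for $d=1$, and for distributions carried by a line, because then $M_n\le1/2$. It does hold, with the same constants, for diffuse distributions arbitrarily close to a line. The distribution may also change with $n$.

(ii) Suppose a proposal falls when more than a fraction $1/2+\epsilon$ of the voters prefer another. Let $\epsilon<c$ and $n\ge n_0$. By Theorem 1, an undefeated proposal exists with probability greater than $\alpha$ only if $n\ge c^2d/\epsilon^2$. If $P$ has a center, a multiple of $d/\epsilon^2$ voters is also enough, by (2) below. So in dimension $d\ge 2$ every diffuse population with a center requires an electorate of the same order.

(iii) The trimmed region $\{t:D_n(t)>k/n\}$ misses the center with the probability bounded in Theorem 4. For angularly symmetric $P$ this probability is exactly distribution-free when $d=2$ (Hodges, 1955) or $k=0$ (Wendel, 1962).

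In general, the half spaces through $t_0$ split, according to the sign of the last coordinate of $u$, into three classes of Vapnik-Červonenkis dimension at most $d-1$. Theorem 1.1 of Talagrand (1994) therefore bounds the probability above by $C_dz^{2d-3}e^{-z^2/2}$ for $z\ge1$. For $1\le z\le n^{1/4}$ the binomial tail has order $z^{-1}e^{-z^2/2}$, so Theorem 4 matches this bound. In that range, the shape of a diffuse $P$ with a center changes the error probability by at most a factor depending on $d$.

(iv) The proof of Theorem 2 starts from a configuration in the closing remark of Nolan (1999): three directions on a great circle that lie in no half circle. There it is the obstacle to proving uniqueness of the limiting maximizer. Here it supplies three half spaces that cover $\mathbb R^d$. If all three are short of voters, then every proposal is vulnerable, and we never need to locate the deepest point. To find such a triple, we choose it at random first. We then generate voters who lean against it, in such a way that they remain an exact sample from $P$.

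(v) The tools have known sources. Lemma 1 applies the sampling argument of Clarkson and Shor (1989) to the upper bound theorem, in the spirit of Wagner and Welzl (2001). Lemma 2 is a discrete relative of the innovations process of filtering and of stochastic localization (Eldan, 2013). The study of expected suprema through couplings goes back to Fernique; see Liu (2026) and Liu and Zadik (2026) for information-theoretic treatments.

## 4 PROOFS

We use four elementary facts. First, a linear map onto a space of lower dimension preserves diffuseness and cannot increase $M$. Second, if closed half spaces $G_1,\dots,G_r$ cover $\mathbb R^d$, then
$$M_n\ge1-\max_jP_n(G_j).\tag{1}$$
Third, the maximal inequality for Vapnik-Červonenkis classes (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1) gives an absolute $K$ with
$$\mathbb E|M_n-M(P)|\le\mathbb E\sup_{u,t}|(P_n-P)H_{ut}|\le K\sqrt{d/n}.\tag{2}$$
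Fourth, $M_n\ge\frac12-\frac1{2n}$ almost surely, since any point lies on a hyperplane containing at most one observation.

Throughout, $P$ is diffuse and $s_u(x)=\operatorname{sign}(u'x)$. Let $\ell(u)$ be the midpoint of the set of medians of $u'X_1$, and let $G_u=\{x:u'x\ge\ell(u)\}$. Then $\ell(-u)=-\ell(u)$ and $P(G_u)=1/2$. If the origin has depth $1/2-\delta$, then $|P(H_{u0})-1/2|\le\delta$ for all $u$. Since $G_u$ and $H_{u0}$ are nested,
$$P(G_u\,\triangle\,H_{u0})\le\delta.\tag{3}$$

Let $\mu$ be the law of a unit normal $V$, with random sign, to the linear span of $d-1$ independent points from $P$. Put $r=\lfloor d/2\rfloor$. Let $\xi$ have density proportional to $(1-x^2)^{r-1}$ on $[-1,1]$, and set $\Lambda(\theta)=\log\mathbb Ee^{\theta\xi}$.

1 LEMMA. For $d\ge 2$, every measurable $y:\mathbb R^d\to[-1,1]$ and every $\theta\ge0$,
$$\log\int e^{\theta P(s_vy)}\,\mu(dv)\le\Lambda(\theta)\le\frac{\theta^2}{2d}.$$
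Moreover, $\sup_{\theta\ge0}[\theta q-\Lambda(\theta)]\ge-r\log(1-q^2)$ for $0\le q<1$.

PROOF: Put $m=d-1$. Multiply a point $X$ from $P$ by a random sign with conditional mean $y(X)$, and call the result $Y$. Then
$$A(v):=\mathbb P\{v'Y>0\}=\tfrac12[1+P(s_vy)].$$
Take $N+m$ independent copies of $Y$, where $N\ge1$. Signs do not affect a linear span, so
$$2\int A^N d\mu=\mathbb P\{Y_{m+1},\dots,Y_{m+N}\text{ lie strictly on one side of }\operatorname{span}(Y_1,\dots,Y_m)\}.\tag{4}$$

Almost surely any $d$ of the points are linearly independent. If some $m$-subset has all other points strictly on one side of its span, the points generate a pointed cone. Such subsets then correspond to the facets of a cross-section, which is an $m$-dimensional polytope with at most $N+m$ vertices. By the upper bound theorem (McMullen, 1970), the number of facets is at most
$$\binom{N+\lfloor m/2\rfloor}{\lfloor m/2\rfloor}+\binom{N+\lceil m/2\rceil-1}{\lceil m/2\rceil-1}.$$
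Use exchangeability and divide by $2\binom{N+m}{m}$. Both for $m=2r$ and for $m=2r-1$, the result is
$$\int A^Nd\mu\le\frac{(N+r-1)!\,(2r-1)!}{(r-1)!\,(N+2r-1)!}=\mathbb E\Big(\frac{1+\xi}2\Big)^N .$$
Summing the power series of $e^{2\theta A}$ gives the first inequality. The second follows from
$$\mathbb E\xi^{2j}=\frac{(2j-1)!!}{(2r+1)(2r+3)\cdots(2r+2j-1)}\le\frac{(2j-1)!!}{d^{\,j}}.$$

Finally, the derivative of $(1-x^2)^re^{\theta x}$ integrates to zero on $[-1,1]$. With $\mathbb E_\theta$ denoting the exponentially tilted expectation, this gives
$$2r\Lambda'(\theta)=\theta\,\mathbb E_\theta(1-\xi^2)\le\theta\,[1-\Lambda'(\theta)^2].$$
The derivative at $q$ of the Legendre transform of $\Lambda$ is the solution $\theta$ of $\Lambda'(\theta)=q$. It is therefore at least $2rq/(1-q^2)$. Integrate in $q$. ∎

Next we construct the coupling. Let $U$ be a random element, and let $f_U(x)$ be jointly measurable with values in $[-1,1]$. Having generated $X_1,\dots,X_{i-1}$, put
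$$\bar f_i(x)=\mathbb E[f_U(x)\mid X_1,\dots,X_{i-1}],\qquad g_i=f_U-\bar f_i-P(f_U-\bar f_i),\qquad v_i=\mathbb E\,Pg_i^2 .$$
Note that $|g_i|\le4$ and $v_i\le1$. Choose a nonrandom $a_i\in[0,1/4]$. Given $U$ and the past, draw $X_i$ from the density $1+a_ig_i$ with respect to $P$. Let $I_i$ be the mutual information between $U$ and $(X_1,\dots,X_i)$, with $I_0=0$.

2 LEMMA. The points $X_1,\dots,X_n$ are independent with distribution $P$, and
$$0\le I_i-I_{i-1}\le\tfrac12a_i^2(1+4a_i)\,v_i .$$

PROOF: For each $x$, the conditional mean of $g_i(x)$ given $X_1,\dots,X_{i-1}$ is zero. So $X_i$ has law $P$ given those points. By the chain rule,
$$I_i-I_{i-1}=\mathbb E\,P[(1+a_ig_i)\log(1+a_ig_i)].$$
Now use $Pg_i=0$ and the inequality $(1+x)\log(1+x)\le x+\frac12x^2(1+|x|)$ for $x\ge-1$. ∎

We combine the two lemmas through the Donsker-Varadhan inequality. For bounded $h$ and $W=(X_1,\dots,X_{i-1})$, it gives
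$$\mathbb E\,h(U,W)\le I_{i-1}+\sup_w\log\mathbb E\,e^{h(U,w)}.\tag{5}$$
Given $U$, the law of the sample is absolutely continuous with respect to $P^n$. So almost surely no observation falls on a hyperplane determined by $U$.

PROOF OF THEOREM 2: Put the origin at a deepest point of $P$, and let $\delta=M(P)-1/2$. If $\delta\ge(K+1)\sqrt{d/n}$, the result follows from (2). We may therefore assume $\delta\le(K+1)/\sqrt{C_0}$.

*A random triple.* Let $S$ be the span of $d-2$ independent points from $P$. The hyperplanes containing $S$ form a circle, which we parametrize by angle in $[0,\pi)$. The map $x\mapsto\operatorname{span}(S,x)$ carries $P$ to a nonatomic law on this circle. Evaluate its quantile function at $\omega$, $\omega+1/3$ and $\omega+2/3$ modulo 1, where $\omega$ is uniform on $[0,1]$. This gives three distinct hyperplanes, which cut $\mathbb R^d$ into three double wedges of mass $1/3$ each.

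Their unit normals lie in the plane $S^\perp$. There are exactly two ways, opposite to each other, to sign the normals so that
$$w_1V_1+w_2V_2+w_3V_3=0\quad\text{for some }w_1,w_2,w_3>0.$$
Choose one by tossing a fair coin. Each $V_j$ then has law $\mu$.

Write $s_j=s_{V_j}$ and $\chi=s_1+s_2+s_3$. The six open sectors carry the six nonconstant sign patterns, and $|\chi|\le1$. Each $s_j$ disagrees with the other two signs on exactly one double wedge. Hence
$$P(s_j\chi)=\tfrac23-\tfrac13=\tfrac13.\tag{6}$$

If $\sum_jw_j\ell(V_j)\ge0$, the half spaces $G_{-V_1},G_{-V_2},G_{-V_3}$ cover $\mathbb R^d$. Indeed, a point $x$ outside all three would satisfy $0=\sum_j w_jV_j'x>\sum_j w_j\ell(V_j)$. Because $\ell$ is odd, this event has probability at least $1/2$. Let $U$ be the triple $(V_1,V_2,V_3)$ conditioned on it. By Lemma 1, for every $|y|\le1$,
$$\mathbb E\exp\big[\theta\max_jP(s_jy)\big]\le6\,e^{\theta^2/(2d)}.\tag{7}$$

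*The sample.* Apply Lemma 2 with $f_U=\chi$ and $a_i=a=\frac14\sqrt{d/n}$. Let $h_j$ equal $1$ on $G_{V_j}$ and $-1$ elsewhere. By (1), almost surely
$$M_n-\frac12\ge\frac1{2n}\min_j\sum_{i=1}^nh_j(X_i).\tag{8}$$
We have $Ph_j=0$, and $P|h_j-s_j|\le2\delta$ by (3). Using (6),
$$\mathbb E[h_j(X_i)\mid U,X_1,\dots,X_{i-1}]=aP[h_j(\chi-\bar f_i)]\ge a\big[\tfrac13-P(s_j\bar f_i)-4\delta\big].$$

Subtracting these conditional means from the sums in (8) leaves three martingales, each with second moment at most $n$. The largest of their absolute values has mean at most $\sqrt{3n}$. Next apply (5) and (7), optimize over $\theta$, and use Lemma 2:
$$\mathbb E\max_jP(s_j\bar f_i)\le\sqrt{\frac{2(I_{i-1}+\log6)}d}\le a\sqrt{\frac{(1+4a)(i-1)}d}+\frac2{\sqrt d}.$$
Since $\sum_{i\le n}\sqrt{i-1}\le\frac23n^{3/2}$, we obtain
$$\mathbb EM_n-\frac12\ge\sqrt{\frac dn}\left[\frac18\Big(\frac13-\frac{\sqrt{1+4a}}6-\frac2{\sqrt d}-4\delta\Big)-\frac{\sqrt3}{2\sqrt d}\right].$$
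As $C_0\to\infty$, the quantities $a$, $\delta$ and $1/d$ tend to zero uniformly, and the bracket tends to $1/48$. ∎

Bounded dimensions are handled in the plane.

3 LEMMA. For each $\alpha\in(0,1)$ there are $c>0$ and $n_0$ such that $\mathbb P\{M_n\le\frac12+c/\sqrt n\}\le\alpha$ for all $n\ge n_0$ and every diffuse $P$ on $\mathbb R^2$.

PROOF: Suppose not. Then, along some sequence $n\to\infty$, there are $c_n\downarrow0$ and diffuse distributions $P=P^{(n)}$ for which $\mathbb P\{M_n\le\frac12+c_n/\sqrt n\}>\alpha$. By (2), $M(P^{(n)})\to1/2$. Put the origin at a deepest point of $P^{(n)}$.

Fix an even integer $R$. Choose directions $u_0,u_1,\dots,u_R=-u_0$ along a half turn, so that consecutive lines $u_i^\perp$ bound double wedges of mass $1/R$. Put $\nu_i=\sqrt n(P_n-P)G_{u_i}$. By (3) and the central limit theorem, $(\nu_1,\dots,\nu_R)$ converges in law to $(Z(i/R))_{i\le R}$. Here $Z(s)=B(s)-B(1)/2$ for a standard Brownian motion $B$, so that $Z$ has covariance $\frac14-\frac12|s-s'|$. In particular, $\mathbb P\{\min_i|\nu_i|\le c_n\}\to0$.

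Suppose that all $|\nu_i|>c_n$ and that some $t$ has $D_n(t)\ge\frac12-c_n/\sqrt n$. Almost surely, $t$ is then outside $G_{u_i}$ when $\nu_i<0$ and in its interior when $\nu_i>0$. Thus the sign vector of $(\nu_i)$ belongs to the set $\mathcal S$ of sign vectors of the cells cut out by $R$ nonrandom lines. Pass to a subsequence on which $\mathcal S$ is constant. Then
$$\alpha\le\mathbb P\{(\operatorname{sign}Z(i/R))_{i\le R}\in\mathcal S\}.$$
On any $k$ coordinates, $\mathcal S$ shows at most $(k+1)^2$ patterns.

Let $N_R$ count the odd $i$ for which both $|Z((i\pm1)/R)|\le R^{-1/2}$. Given the values of $Z$ at the even grid points, the values at the odd ones are independent normal variables with variance $1/(2R)$. Each of the $N_R$ counted values takes either sign with conditional probability at most $p=\Phi(\sqrt2)<1$. Therefore
$$\alpha\le\mathbb E\min\{1,(N_R+1)^2p^{N_R}\}.$$

To reach a contradiction, we show that $N_R\to\infty$ in probability. Since $Z(1)=-Z(0)$, the process almost surely has a zero in $(0,1)$. On $[0,1-\eta]$, its law is absolutely continuous with respect to that of a Brownian motion with an independent normal starting point. It thus suffices to treat such a Brownian motion, on the event that it hits zero before time $1-\eta$, and then let $\eta\downarrow0$.

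Apply the strong Markov property at the first even grid time after that hit. From then on, the values at even grid times, multiplied by $\sqrt R$, form a random walk with $\mathcal N(0,2)$ steps. Its starting value is tight in $R$, and the number of steps before time $1-\eta$ tends to infinity. By recurrence, the number of pairs of consecutive visits to $[-1,1]$ tends to infinity in probability. ∎

PROOF OF THEOREM 1: We may take $C_0\ge2$. Put $k=\min(d,n)$ and $d'=\lfloor k/C_0\rfloor$. Choose $k_0=k_0(\alpha)$ so that $k\ge k_0$ implies $d'\ge C_0$ and $e^{-d'/5000}\le\alpha$.

If $k\ge k_0$, project onto $d'$ coordinates and apply Theorem 2. Changing one observation changes the min-max majority by at most $1/n$. The bounded differences inequality therefore gives
$$\mathbb P\Big\{M_n<\frac12+\frac1{100}\sqrt{d'/n}\Big\}\le e^{-d'/5000}\le\alpha,$$
and $d'\ge k/(2C_0)$. If $k<k_0$, project onto two coordinates and apply Lemma 3, dividing its constant by $\sqrt{k_0}$. ∎

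PROOF OF COROLLARY 1: Put $b=\sqrt{\min(d,n)/n}$ and $\delta=M(P)-1/2$. Taking $K\ge1$ in (2), we have $|\mathbb EM_n-\frac12-\delta|\le Kb$. This gives the upper bound.

Theorem 1 with $\alpha=1/2$, together with $M_n\ge\frac12-\frac1{2n}$, gives $\mathbb EM_n-\frac12\ge cb/4$ once $n$ exceeds an absolute constant. Hence
$$\delta+b\le\big(\mathbb EM_n-\tfrac12\big)+(K+1)b\le\big(1+4(K+1)/c\big)\big(\mathbb EM_n-\tfrac12\big).\qquad∎$$

PROOF OF THEOREM 3: Move $t$ to the origin and let $\delta=\frac12-D(0;P)$. Since $\mathbb ED_n(0)\le D(0;P)$, we may assume $\delta^2\le d/n\le1/C_1$.

Apply the coupling with $U=V$ of law $\mu$ and $f_U=s_V$. The $a_i$ are chosen below. Put $q_i=\mathbb E\,P\bar f_i^2=\mathbb E\,P(s_V\bar f_i)$. By (5) and Lemma 1, $I_{i-1}\ge-r\log(1-q_i^2)$. Because $|Ps_V|\le2\delta$,
$$v_i\ge1-q_i-4\delta^2\ge\gamma(I_{i-1})-4\delta^2,\qquad\text{where }\gamma(I)=1-\sqrt{1-e^{-I/r}}.\tag{9}$$
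Also $\mathbb E\,Ps_V=0$ and $\mathbb E\,P(s_Vg_i)=v_i$, so $\mathbb E\,s_V(X_i)=a_iv_i$.

The function $\gamma$ is decreasing, and $\int_0^\infty\gamma=2r(1-\log2)>0.613r$. Fix an absolute constant $A$ with $\int_0^{Ar}\gamma\ge0.611r$. Let $\kappa=0.78\sqrt{2r/n}$, so that $n\kappa^2/2=0.6084r$. We choose $a_i=\kappa/v_i$ successively, and check by induction that this choice is admissible and that $I_i\le Ar$.

Suppose $I_0,\dots,I_{i-1}\le Ar$. The number $\gamma(Ar)$ is a positive absolute constant. So (9) gives $v_j\ge(1-\epsilon)\gamma(I_{j-1})$ and $a_j\le\epsilon$ for $j\le i$, where $\epsilon\to0$ as $C_1\to\infty$. By Lemma 2,
$$\int_0^{I_i}\gamma\le\sum_{j\le i}\gamma(I_{j-1})(I_j-I_{j-1})\le\frac{1+4\epsilon}{1-\epsilon}\cdot\frac{n\kappa^2}2<0.611r$$
for large $C_1$. Hence $I_i\le Ar$, which completes the induction.

It follows that $\mathbb E\,P_ns_V=\kappa$. Finally, $D_n(0)\le(1-P_ns_V)/2$ almost surely, and $2r\ge d-1$. ∎

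PROOF OF THEOREM 4: Take $t_0=0$ and $m=d-1$. Here $C$ denotes constants depending only on $d$. Put
$$S_u=\sum_is_u(X_i),\qquad s=n-2k,\qquad E_u=\{S_u\ge s\}.$$
Each $E_u$ has probability $\pi_k=\mathbb P\{\mathrm{Bin}(n,\frac12)\le k\}$, and almost surely implies $nD_n(0)\le k$. So we may assume $z^2\ge8m$. We apply the second moment method to the $\mu$-measure of the directions for which $E_u$ occurs.

*Two directions.* Let $\rho=\rho(u,v)=P\{s_u\ne s_v\}$. Both signs have mean zero, so $s_v(X_i)$ arises from $s_u(X_i)$ by an independent flip with probability $\rho$. Take $\theta=s/(4n)$. On $E_u$,
$$\mathbb E[e^{\theta S_v}\mid s_u(X_1),\dots,s_u(X_n)]\le\exp\{\theta S_u+\rho[n(\cosh2\theta-1)-S_u\sinh2\theta]\}\le e^{\theta S_u-\rho z^2/4}.$$
The ratios of successive binomial coefficients give
$$\mathbb P\{S_u\ge s+2j\mid E_u\}\le\big(k/(n-k)\big)^j\le e^{-8\theta j}.$$
Thus $\mathbb E[e^{\theta(S_u-s)}\mid E_u]\le4/3$. By Markov's inequality,
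$$\mathbb P(E_u\cap E_v)\le\tfrac43\,\pi_k\,e^{-\rho(u,v)z^2/4}.\tag{10}$$

*Many directions have few close neighbors.* For fixed $u$, take independent points $X_0,\dots,X_L$ from $P$ and put $Y_j=s_u(X_j)X_j$. Let $p_L(u)$ be the probability that $Y_0$ lies outside the convex cone generated by $Y_1,\dots,Y_L$. We claim that
$$\int p_L\,d\mu\le C/L.\tag{11}$$

Let $u$ be normal to further independent points $B_1,\dots,B_m$ from $P$. If $Y_0$ is outside the cone, separation shows that $X_0^\perp$ meets the open cell containing $u$ in the arrangement $X_1^\perp,\dots,X_L^\perp$. Pass to the $m$-dimensional affine space $\{w:w'X_1=1\}$. There the line through $u$ becomes a vertex of the arrangement of the $L-1+m$ hyperplanes
$$X_2^\perp,\dots,X_L^\perp,\ B_1^\perp,\dots,B_m^\perp,$$
and it is a vertex of a cell that meets $X_0^\perp$.

The zone theorem (Edelsbrunner, Seidel and Sharir, 1993) states that, in an arrangement of $N$ hyperplanes in $\mathbb R^m$, the cells meeting one further hyperplane have at most $CN^{m-1}$ faces in total. Given $X_0$ and $X_1$, all $\binom{L-1+m}m$ vertices are equally likely to be among these faces. This proves (11).

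By (11), the set $\Gamma=\{u:p_L(u)\le2C/L\}$ has $\mu(\Gamma)\ge1/2$. Apply (4) with $y=s_u$ and $N=mL$, and split the last $N$ points into $m$ blocks of size $L$. On the event in (4), each $Y_j$ with $j\le m$ lies outside the cone generated by block $j$. These $m$ conditions are independent, so
$$\int(1-\rho(u,v))^{mL}\mu(dv)\le p_L(u)^m .$$
Take $L=\lfloor z^2/(8m)\rfloor$, and use $e^{-2\rho}\le1-\rho$ for $\rho\le1/2$. For $u\in\Gamma$ we get
$$\int e^{-\rho(u,v)z^2/4}\mu(dv)\le p_L(u)^m+e^{-mL}\le Cz^{-2m}.\tag{12}$$

*Second moment.* Let $T=\mu\{u\in\Gamma:E_u\text{ occurs}\}$. Then $\mathbb ET\ge\pi_k/2$, and (10) and (12) give $\mathbb ET^2\le C\pi_kz^{-2m}$. Therefore
$$\mathbb P\{nD_n(0)\le k\}\ge\mathbb P\{T>0\}\ge\frac{(\mathbb ET)^2}{\mathbb ET^2}\ge\frac{z^{2m}\pi_k}{4C}.\qquad∎$$

REMARK. The three half spaces in (8) have coplanar normals. So when $P$ has a center, the bound of Theorem 2 holds even for the largest min-max majority among two-dimensional projections of the sample. Two suitably chosen combinations of the issues already produce an excess of order $\sqrt{d/n}$. We do not claim that the coefficients $1/50$ and $0.39$ are best possible, and we do not know which populations are the most stable.
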